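# A short proof of a corrected convergence theorem for a self-adaptive hybrid inertial algorithm in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Owolabi, Taiwo, Jolaoso and Mewomo stated a strong convergence theorem for a self-adaptive hybrid inertial algorithm in $p$-uniformly convex and uniformly smooth Banach spaces. We show by two independent examples that the theorem is false as printed, and we give a short proof of a corrected version. Assume, besides the original hypotheses, that the resolvent parameters do not tend to zero. Then the original algorithm converges strongly if the mapping involved is Bregman relatively nonexpansive, or if the iterates form a relatively compact set, as they do in finite dimensions. For the full class of Bregman weak relatively nonexpansive mappings, strong convergence holds once the projection sets are nested. All three cases keep the original step size and rest on one descent inequality.

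*Keywords:* split feasibility problem, Bregman distance, hybrid projection method, metric resolvent, weak relatively nonexpansive mapping.

*2010 MSC:* 47H05, 47H09, 47J25.

## 1. Introduction

Consider a bounded linear operator $A:E_1\to E_2$ between real Banach spaces, and non-empty closed convex sets $C\subset E_1$ and $Q\subset E_2$. The split feasibility problem of Censor and Elfving [8] asks for a point $x\in C$ with $Ax\in Q$. In Hilbert spaces, Byrne [7] treated it by the iteration
$$x_{n+1}=P_C\big(x_n-\mu A^*(I-P_Q)Ax_n\big),\qquad 0<\mu<2/\|A\|^2 .$$
Alsulami and Takahashi [1] allowed $E_2$ to be a Banach space. Suantai et al. [18] added a fixed point constraint and used steps that do not involve $\|A\|$.

Owolabi et al. [15] considered the more general problem of finding a point of
$$\Gamma=F(T)\cap C\cap A^{-1}(B^{-1}(0)),$$
where $F(T)$ is the fixed point set of $T:C\to C$ and $B:E_2\to2^{E_2^*}$ is maximal monotone. Their method is recalled below as the original form of Algorithm 3.1. It uses resolvents of $B$ with arbitrary parameters $r_n>0$, and their main result reads as follows.

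**Statement 1.1** ([15, Theorem 3.4]). *If $E_1,E_2$ are $p$-uniformly convex and uniformly smooth, $T$ is Bregman weak relatively nonexpansive and $\Gamma\ne\emptyset$, then the iterates converge strongly to the Bregman projection $\Pi_\Gamma x_1$.*

This statement is false, so it cannot be proved at its printed strength. The argument in [15] has three gaps.

1. It divides a null sequence by $r_n$, although $r_n$ may tend to zero. Example 4.1 shows that the conclusion can then fail on the real line.
2. Its Cauchy estimate treats the projection sets as nested, which they need not be. Example 4.2 shows that the conclusion can fail in $\ell^2$, even with $r_n=1$.
3. It uses a strict inequality for the step size, [15, (3.17)], which contradicts the equality that defines the step size. This gap can be closed without changing anything.

In this paper we prove the conclusion of Statement 1.1 when $\limsup r_n>0$ and one of the following holds: $T$ is Bregman relatively nonexpansive, the sets are nested, or the iterates form a relatively compact set. The last condition is also necessary for convergence.

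The simplification is the descent inequality (3.3), whose three remainder terms control all the residuals at once. It replaces the Jensen estimate, the uniform convexity inequality with an auxiliary gauge function, and the separate residual computations of [15]. One of its terms comes from the projection onto $C$, and keeping that term closes the third gap. No lemma proved in [15] is used.

The surrounding framework is known. Projection onto two half-spaces goes back to Haugazeau [10]. Our treatment of these projections and of weak cluster points follows the approach of Bauschke and Combettes [5] and of Matsushita and Takahashi [13]. Nested sets and the associated Cauchy argument appear in [4, 17], and the shrinking projection method is due to [19]. Su, Wang and Shang [17] and Kang, Su and Zhang [12] already warned that the non-nested method is not applicable to weaker classes of mappings; Example 4.2 gives an explicit divergent orbit. The closest convergence proof known to us is that of Zhou, Tan and Li [21], for a nested inertial method. There the steps lie strictly below a bound involving $\|A\|$, and two inequalities are imposed in each cut. Neither device is needed here.

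## 2. Preliminaries

Throughout, $1<q\le2\le p<\infty$ with $1/p+1/q=1$, and $E_1,E_2$ are $p$-uniformly convex and uniformly smooth real Banach spaces, hence reflexive. Weak convergence is denoted by $\rightharpoonup$. The duality mapping $J:E_1\to E_1^*$ is determined by
$$\langle Jx,x\rangle=\|x\|^p,\qquad \|Jx\|=\|x\|^{p-1},$$
and $J_2$ is the corresponding mapping of $E_2$. The Bregman distance on $E_1$ is
$$\Delta(z,x)=\tfrac1p\|z\|^p-\langle Jx,z\rangle+\tfrac1q\|x\|^p\ \ge0 .$$
This is the order of arguments under which the sets $C_n$ of [15] are half-spaces, as asserted there. In a Hilbert space with $p=2$, we have $\Delta(z,x)=\frac12\|z-x\|^2$. Expanding the definition gives
$$\Delta(z,x)=\Delta(z,y)+\Delta(y,x)+\langle Jy-Jx,z-y\rangle. \tag{2.1}$$

We use four standard facts.

**(F1)** [9] The mapping $J$ is bijective and uniformly continuous on bounded sets. Its inverse is the duality mapping of $E_1^*$ with exponent $q$.

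**(F2)** [20] Since $E_1^*$ is $q$-uniformly smooth, there is a constant $D_q>0$ such that
$$\|a-b\|^q\le\|a\|^q-q\langle b,J^{-1}a\rangle+D_q\|b\|^q\qquad(a,b\in E_1^*).$$
In a Hilbert space we take $D_2=1$.

**(F3)** [16] On a non-empty closed convex set $K\subset E_1$, the function $\Delta(\cdot,x)$ has a unique minimizer $y=\Pi_Kx$. For every $z\in K$ it satisfies $\langle Jy-Jx,z-y\rangle\ge0$. By (2.1), this is the same as
$$\Delta(z,y)+\Delta(y,x)\le\Delta(z,x).$$

**(F4)** [3] If $B:E_2\to 2^{E_2^*}$ is maximal monotone, $r>0$ and $y\in E_2$, there is a unique point $Q_r^By$ with $J_2(y-Q_r^By)\in rB(Q_r^By)$. The mapping $Q_r^B$ is the metric resolvent of $B$.

Substituting $a=Jx$ in (F2) gives
$$\Delta\big(z,J^{-1}(Jx-b)\big)\le\Delta(z,x)-\langle b,x-z\rangle+\tfrac{D_q}{q}\|b\|^q. \tag{2.2}$$
The left side is non-negative, so the choice $b=D_q^{1-p}J(x-z)$ yields
$$\tau\|z-x\|^p\le\Delta(z,x),\qquad \tau=D_q^{1-p}/p. \tag{2.3}$$

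**Definition 2.1.** Let $T:C\to C$ have a fixed point and satisfy $\Delta(z,Tx)\le\Delta(z,x)$ for all $z\in F(T)$ and $x\in C$. Consider the sequences $\{a_n\}\subset C$ with $\|a_n-Ta_n\|\to0$. The mapping $T$ is called

1. *Bregman weak relatively nonexpansive* if every strong limit of such a sequence lies in $F(T)$;
2. *Bregman relatively nonexpansive* if every weak limit of such a sequence lies in $F(T)$.

Write $a_n\approx b_n$ if both sequences are bounded and $\|a_n-b_n\|\to0$. This is an equivalence relation on bounded sequences.

**Lemma 2.2.** *If one of the sequences $\{a_n\},\{b_n\}\subset E_1$ is bounded, then*
$$\Delta(a_n,b_n)\to0\iff a_n\approx b_n\iff\|Ja_n-Jb_n\|\to0.$$
*In that case $\Delta(z,b_n)-\Delta(z,a_n)\to0$ for each $z\in E_1$.*

*Proof.* The first condition implies the second by (2.3), and the second implies the third by (F1). Under the third, both sequences are bounded, and
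$$\Delta(a_n,b_n)+\Delta(b_n,a_n)=\langle Ja_n-Jb_n,a_n-b_n\rangle\to0.$$
The last assertion follows from (2.1) with $y=a_n$ and $x=b_n$. $\square$

## 3. Main results

In this section $C\subset E_1$ is non-empty, closed and convex, $A$ is bounded and linear, $B$ is maximal monotone, $T:C\to C$ is Bregman weak relatively nonexpansive, and $\Gamma\neq\emptyset$.

**Algorithm 3.1.** Choose $x_0,x_1\in C$, $\theta_n\in(0,1)$, $r_n>0$, $\epsilon>0$, and $\alpha_n\in[0,1]$ with $0<\liminf\alpha_n\le\limsup\alpha_n<1$. For $n\ge1$ put
$$\begin{cases}
w_n=J^{-1}\big(Jx_n+\theta_n(Jx_n-Jx_{n-1})\big),\\
e_n=(I-Q^B_{r_n})Aw_n,\qquad g_n=A^*J_2e_n,\\
y_n=J^{-1}(Jw_n-\mu_ng_n),\qquad v_n=\Pi_Cy_n,\\
u_n=J^{-1}\big(\alpha_nJv_n+(1-\alpha_n)JTv_n\big),\\
C_n=\{u\in E_1:\Delta(u,u_n)\le\Delta(u,w_n)\},\\
H_n=\{u\in E_1:\langle Jx_n-Jx_1,u-x_n\rangle\ge0\},\\
x_{n+1}=\Pi_{K_n}x_1,
\end{cases}\tag{3.1}$$
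where
$$\mu_n^{q-1}=\frac{q\|e_n\|^p}{D_q\|g_n\|^q}\quad\text{if }e_n\ne0,\qquad \mu_n^{q-1}=\epsilon\quad\text{if }e_n=0. \tag{3.2}$$
In the *original form*, which is the algorithm of [15], $K_n=C_n\cap H_n$. In the *nested form*, $K_n=K_{n-1}\cap C_n\cap H_n$ with $K_0=E_1$.

The initialization in [15] also contains the expression $C=C_1=H_1$. If this is meant to override (3.1) at $n=1$, then $x_2=x_1$, and the later iterates are those of (3.1) started from $(x_1,x_1)$ with shifted indices. Our theorem and examples therefore apply to that reading too.

We begin with the descent inequality.

**Lemma 3.2.** *Both forms of Algorithm 3.1 are well defined, and $\Gamma\subset K_n$ for all $n$. For every $z\in\Gamma$,*
$$\alpha_n\Delta(u_n,v_n)+(1-\alpha_n)\Delta(u_n,Tv_n)+\Delta(v_n,y_n)\le\Delta(z,w_n)-\Delta(z,u_n). \tag{3.3}$$

*Proof.* Suppose that $x_0,\dots,x_n$ have been constructed and that $\Gamma\subset K_{n-1}\cap H_n$. This holds for $n=1$, since $K_0=H_1=E_1$. Fix $z\in\Gamma$.

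We have $J_2e_n/r_n\in B(Aw_n-e_n)$ and $0\in B(Az)$. Monotonicity gives $\langle J_2e_n,Aw_n-e_n-Az\rangle\ge0$, that is,
$$\|e_n\|^p\le\langle g_n,w_n-z\rangle .$$
Hence $g_n\neq0$ whenever $e_n\ne0$, and $\mu_n$ is defined. In both cases of (3.2),
$$\tfrac{D_q}q\|\mu_ng_n\|^q=\mu_n\|e_n\|^p\le\langle\mu_ng_n,w_n-z\rangle.$$
Thus (F3) and (2.2) give
$$\Delta(z,v_n)+\Delta(v_n,y_n)\le\Delta(z,y_n)\le\Delta(z,w_n). \tag{3.4}$$

Next apply (2.1) with $y=u_n$, first to $x=v_n$ and then to $x=Tv_n$. Average the two identities with weights $\alpha_n$ and $1-\alpha_n$. The linear terms cancel by the definition of $u_n$, leaving the usual variance identity for Bregman distances (compare [2]):
$$\Delta(z,u_n)+\alpha_n\Delta(u_n,v_n)+(1-\alpha_n)\Delta(u_n,Tv_n)=\alpha_n\Delta(z,v_n)+(1-\alpha_n)\Delta(z,Tv_n).$$
The right side is at most $\Delta(z,v_n)$, so (3.4) yields (3.3).

In particular $\Gamma\subset C_n$, and hence $\Gamma\subset K_n$. The sets $C_n$ and $H_n$ are defined by continuous affine inequalities, so $K_n$ is closed and convex and $x_{n+1}$ exists. Finally, (F3) gives $K_n\subset H_{n+1}$, which completes the induction. $\square$

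By (2.1), membership of $H_n$ means that
$$\Delta(u,x_n)\le\Delta(u,x_1)-\Delta(x_n,x_1)\qquad(u\in H_n). \tag{3.5}$$

**Lemma 3.3.** *In both forms of Algorithm 3.1, the sequence $\Delta(x_n,x_1)$ has a finite limit $L$, and*
$$x_n\approx w_n\approx v_n\approx Tv_n,\qquad \|e_n\|\to0.$$

*Proof.* Taking $u\in\Gamma$ in (3.5) shows that $\Delta(x_n,x_1)$ is bounded, so $\{x_n\}$ is bounded by (2.3). Taking $u=x_{n+1}$ shows that $\Delta(x_n,x_1)$ is non-decreasing, hence convergent, and that $\Delta(x_{n+1},x_n)\to0$.

We now use Lemma 2.2 repeatedly. First, $x_{n+1}\approx x_n$. Hence $Jw_n-Jx_n=\theta_n(Jx_n-Jx_{n-1})\to0$, and $w_n\approx x_n$. Since $x_{n+1}\in C_n$,
$$\Delta(x_{n+1},u_n)\le\Delta(x_{n+1},w_n)\to0,$$
so $u_n\approx w_n$. The right side of (3.3) therefore tends to zero. As $\alpha_n$ eventually stays away from $0$ and $1$, we obtain $u_n\approx v_n$, $u_n\approx Tv_n$ and $v_n\approx y_n$.

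In particular $\|Jw_n-Jy_n\|\to0$. If $e_n\ne0$, then (3.2) and $\|g_n\|\le\|A\|\|e_n\|^{p-1}$ give
$$\|Jw_n-Jy_n\|^{q-1}=\|\mu_ng_n\|^{q-1}=\frac{q\|e_n\|^p}{D_q\|g_n\|}\ge\frac{q\|e_n\|}{D_q\|A\|}.$$
Thus $\|e_n\|\to0$. $\square$

We can now prove the corrected theorem.

**Theorem 3.4.** *Under the assumptions of this section, let $\{x_n\}$ be generated by either form of Algorithm 3.1. Suppose that $\limsup r_n>0$ and that at least one of the following holds:*

*(a) $T$ is Bregman relatively nonexpansive;*

*(b) the nested form is used;*

*(c) $\{x_n\}$ is relatively compact in norm, which is automatic if $\dim E_1<\infty$.*

*Then $\{x_n\}$ converges strongly to $\Pi_\Gamma x_1$, the unique minimizer of $\Delta(\cdot,x_1)$ on $\Gamma$.*

*Proof.* In case (b), $x_m\in K_n\subset H_n$ for $m>n$. By (2.3) and (3.5),
$$\tau\|x_m-x_n\|^p\le\Delta(x_m,x_1)-\Delta(x_n,x_1)\to0\qquad(m>n\to\infty).$$
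So $\{x_n\}$ is Cauchy, and (b) implies (c).

Choose a subsequence with $\inf_k r_{n_k}>0$ along which $x_{n_k}$ converges to some $\bar x$, weakly in case (a) and strongly in case (c). By Lemma 3.3, $v_{n_k}\in C$ converges to $\bar x$ in the same sense, and $\|v_n-Tv_n\|\to0$. Hence $\bar x\in C$, and $\bar x\in F(T)$ by Definition 2.1.

Moreover, $Aw_{n_k}-e_{n_k}\rightharpoonup A\bar x$ and $\|J_2e_{n_k}/r_{n_k}\|\to0$. For $s^*\in B(s)$, monotonicity therefore gives
$$0\le\big\langle s^*-J_2e_{n_k}/r_{n_k},\ s-Aw_{n_k}+e_{n_k}\big\rangle\to\langle s^*,s-A\bar x\rangle.$$
By maximality, $0\in B(A\bar x)$. Thus $\bar x\in\Gamma$.

The function $\Delta(\cdot,x_1)$ is convex and continuous, hence weakly lower semicontinuous, so $\Delta(\bar x,x_1)\le L$. For every $z\in\Gamma$, (2.3) and (3.5) now give
$$\tau\limsup_{n\to\infty}\|z-x_n\|^p\le\Delta(z,x_1)-L\le\Delta(z,x_1)-\Delta(\bar x,x_1).$$
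Taking $z=\bar x$ shows that the whole sequence converges strongly to $\bar x$. For any other $z\in\Gamma$ the left side is then positive, so $\bar x$ is the unique minimizer. $\square$

Condition (c) is clearly necessary for strong convergence. So, when $\limsup r_n>0$, the conclusion of Statement 1.1 holds exactly when the iterates form a relatively compact set.

We record two consequences.

**Corollary 3.5.** *Let $Q\subset E_2$ be closed and convex with $\Gamma=F(T)\cap A^{-1}(Q)\ne\emptyset$. Replace $Q^B_{r_n}$ in Algorithm 3.1 by the metric projection $P_Q$. If (a), (b) or (c) holds, then $x_n\to\Pi_\Gamma x_1$ strongly.*

*Proof.* Let $B$ be the subdifferential of the indicator function of $Q$. It is maximal monotone [3], $B^{-1}(0)=Q$, and $Q_r^B=P_Q$ for all $r>0$. Apply Theorem 3.4 with $r_n=1$. $\square$

**Corollary 3.6.** *Let $E_1,E_2$ be Hilbert spaces, $p=2$, $T:C\to C$ nonexpansive, $\Gamma\neq\emptyset$ and $\limsup r_n>0$. Then the original form of Algorithm 3.1 converges strongly to $P_\Gamma x_1$.*

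*Proof.* Browder's demiclosedness principle [6] states that, for such $T$, the conditions $a_n\rightharpoonup a$ and $\|a_n-Ta_n\|\to0$ imply $Ta=a$. Thus (a) holds. $\square$

## 4. Examples

Both examples satisfy every hypothesis of Statement 1.1. They are set in Hilbert spaces, with $p=q=2$, $D_2=1$, $A=I$ and $\alpha_n=\frac12$.

**Example 4.1** (The condition on $r_n$ cannot be omitted). Let $E_1=E_2=C=\mathbb R$ and $T=B=I$, so that $\Gamma=\{0\}$. Take $x_0=x_1=1$ and $\theta_n=\frac14$. Put $\xi_0=1$ and, for $n\ge1$,
$$\xi_n=\tfrac12+2^{-n},\qquad \omega_n=\xi_n+\tfrac14(\xi_n-\xi_{n-1}).$$
Then $\omega_1=1$, and $\omega_n=\frac12+3\cdot2^{-n-2}$ for $n\ge2$. Hence $\omega_n>\xi_{n+1}$, and we may take $r_n=\omega_n/\xi_{n+1}-1>0$.

Suppose that $x_j=\xi_j$ for $j\le n$. Then $w_n=\omega_n$ and $Q^B_{r_n}w_n=w_n/(1+r_n)=\xi_{n+1}$. It follows that $\mu_n=2$ and $u_n=v_n=2\xi_{n+1}-\omega_n$. Therefore
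$$C_n=(-\infty,\xi_{n+1}]\subset H_n.$$
These intervals decrease, so in either form $K_n=C_n$ and $x_{n+1}=\xi_{n+1}$. Thus $x_n\to\frac12\notin\Gamma$, although (a) and (c) hold and the nested form gives the same sequence.

**Example 4.2** (The alternatives (a)–(c) cannot be omitted). Let $E_1=E_2=C=\ell^2$, with orthonormal basis $h_0,h_1,\dots$. Let $B=0$ and $r_n=1$, and use the original form. Then $e_n=0$ and $v_n=w_n$. We prescribe an orbit first and then define $T$ along it. The slow passage through the basis vectors is borrowed from Hundal [11]. Defining a mapping separately on a weakly convergent sequence is a device used in examples such as those of [14].

*The orbit.* Join $h_1,h_2,h_3,\dots$ successively by quarter circles of the unit sphere. Let $f_n$ be the point of this path at arc length $\sum_{1\le j<n}1/j$. Then $\|f_{n+1}-f_n\|\le1/n$, and $f_n\rightharpoonup0$ because the harmonic series diverges. Put
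$$s_n=\frac{h_0+f_n}{\sqrt2},\qquad\rho_n=1-\frac1n,\qquad\xi_n=\rho_ns_n,\qquad \xi_0=0.$$
The $s_n$ are unit vectors, and
$$\langle s_n,s_{n+1}\rangle=1-\tfrac14\|f_{n+1}-f_n\|^2\ge1-\frac1{n^2}=\frac{\rho_n}{\rho_{n+1}}. \tag{4.1}$$

Take $\theta_n=(\rho_{n+1}-\rho_n)/2\in(0,1)$ and $\omega_n=\xi_n+\theta_n(\xi_n-\xi_{n-1})$. Since $\|\xi_{n-1}\|\le\|\xi_n\|=\rho_n<1$, the triangle inequality gives
$$\rho_n\le\|\omega_n\|<\rho_{n+1}.$$
Hence the points $\omega_n$ are distinct, and
$$\delta_n:=\rho_{n+1}-\langle\omega_n,s_{n+1}\rangle\in(0,2).$$
Both $\{\xi_n\}$ and $\{\omega_n\}$ converge weakly to $h_0/\sqrt2$, while their norms tend to $1$. So neither has a strongly convergent subsequence.

*The mapping.* Let $z=8h_0$ and define
$$T\omega_n=\omega_n+4\delta_ns_{n+1}\quad(n\ge1),\qquad Tx=z\quad\text{for all other }x.$$
Then $\Gamma=F(T)=\{z\}$. Since $\langle z-\omega_n,s_{n+1}\rangle>4\sqrt2-1>2\delta_n$, we have
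$$\|T\omega_n-z\|^2-\|\omega_n-z\|^2=8\delta_n\big(2\delta_n-\langle z-\omega_n,s_{n+1}\rangle\big)<0.$$
Thus $\|Tx-z\|\le\|x-z\|$ for every $x$.

Suppose that $a_k\to a\neq z$ strongly and $\|a_k-Ta_k\|\to0$. For large $k$ we have $Ta_k\ne z$, so $a_k$ is one of the points $\omega_n$. These points have no strong accumulation point. Hence $a_k$ is eventually equal to a single $\omega_m$, which forces $T\omega_m=\omega_m$, a contradiction. So $T$ is Bregman weak relatively nonexpansive.

*The iterates.* Start at $x_0=x_1=0$, and suppose that $x_j=\xi_j$ for $j\le n$. Then $w_n=\omega_n$ and $u_n=\omega_n+2\delta_ns_{n+1}$, so
$$C_n=\{u:\langle u,s_{n+1}\rangle\ge\rho_{n+1}\},\qquad H_n=\{u:\langle u,\xi_n\rangle\ge\rho_n^2\}.$$
The point of $C_n$ nearest to $x_1=0$ is $\xi_{n+1}$, and it belongs to $H_n$ by (4.1). Hence $x_{n+1}=\xi_{n+1}$. The iterates therefore have no strongly convergent subsequence, and their weak limit $h_0/\sqrt2$ is not in $\Gamma$.

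**Remark 4.3.** The operator $B=0$ is the subdifferential of the indicator function of $Q=E_2$. Example 4.2 therefore also disproves Corollaries 3.5 and 3.7 of [15] as printed.

## 5. Conclusion

The main theorem of [15] fails for two independent reasons. Its conclusion is restored by assuming $\limsup r_n>0$ together with relative nonexpansiveness of $T$, nested projection sets, or relative compactness of the iterates. The proof needs only the descent inequality (3.3) and the half-space inequality (3.5), and it leaves the self-adaptive step size unchanged. Some restriction on $r_n$ is unavoidable, but we do not claim that $\limsup r_n>0$ is the weakest one.

## References

[1] S.M. Alsulami and W. Takahashi, *Iterative methods for the split feasibility problem in Banach spaces*, J. Nonlinear Convex Anal., 16 (2015) 585–596.

[2] A. Banerjee, S. Merugu, I.S. Dhillon and J. Ghosh, *Clustering with Bregman divergences*, J. Mach. Learn. Res., 6 (2005) 1705–1749.

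[3] V. Barbu, *Nonlinear Differential Equations of Monotone Types in Banach Spaces*, Springer, New York, 2010.

[4] H.H. Bauschke, J. Chen and X. Wang, *A Bregman projection method for approximating fixed points of quasi-Bregman nonexpansive mappings*, arXiv:1309.6402 (2013).

[5] H.H. Bauschke and P.L. Combettes, *Construction of best Bregman approximations in reflexive Banach spaces*, Proc. Amer. Math. Soc., 131 (2003) 3757–3766.

[6] F.E. Browder, *Semicontractive and semiaccretive nonlinear mappings in Banach spaces*, Bull. Amer. Math. Soc., 74 (1968) 660–665.

[7] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Probl., 18 (2002) 441–453.

[8] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, 8 (1994) 221–239.

[9] C.E. Chidume, *Geometric Properties of Banach Spaces and Nonlinear Iterations*, Lecture Notes in Mathematics 1965, Springer, London, 2009.

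[10] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[11] H.S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., 57 (2004) 35–61.

[12] J. Kang, Y. Su and X. Zhang, *Monotone CQ algorithm for weak relatively nonexpansive mappings and maximal monotone operators in Banach spaces*, J. Appl. Math. Informatics, 29 (2011) 293–309.

[13] S. Matsushita and W. Takahashi, *A strong convergence theorem for relatively nonexpansive mappings in a Banach space*, J. Approx. Theory, 134 (2005) 257–266.

[14] E. Naraghirad and J.-C. Yao, *Bregman weak relatively nonexpansive mappings in Banach spaces*, Fixed Point Theory Appl., 2013 (2013), Art. 141.

[15] A.O.-E. Owolabi, A. Taiwo, L.O. Jolaoso and O.T. Mewomo, *A self-adaptive hybrid inertial algorithm for split feasibility problems in Banach spaces*, Int. J. Nonlinear Anal. Appl., 13 (1) (2022) 791–812.

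[16] F. Schöpfer, T. Schuster and A.K. Louis, *An iterative regularization method for the solution of the split feasibility problem in Banach spaces*, Inverse Probl., 24 (2008) 055008.

[17] Y. Su, D. Wang and M. Shang, *Strong convergence of monotone hybrid algorithm for hemi-relatively nonexpansive mappings*, Fixed Point Theory Appl., 2008 (2008), Art. ID 284613.

[18] S. Suantai, U. Witthayarat, Y. Shehu and P. Cholamjiak, *Iterative methods for the split feasibility problem and the fixed point problem in Banach spaces*, Optimization, 68 (2019) 955–980.

[19] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., 341 (2008) 276–286.

[20] H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal., 16 (1991) 1127–1138.

[21] Z. Zhou, B. Tan and S. Li, *An inertial shrinking projection algorithm for split common fixed point problems*, arXiv:2004.04321 (2020).
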